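# Sharp limits on Bayesian description lengths of maximum-entropy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giuffrida, Squartini, Grünwald and Garlaschelli found that the Jeffreys prior stops reproducing the Normalized Maximum Likelihood (NML) description length of a canonical model once local constraints are enforced, and asked whether another prior can do so. We study how close the best prior can come. For canonical models on a finite sample space, we prove that: (i) with any $k$ constraints, an explicit modification of the Jeffreys prior has worst-case regret at most $\lceil k/2\rceil$ times the NML complexity, plus $3k$ bits; (ii) the factor $\lceil k/2\rceil$ is optimal for every $k$, so the loss of the best prior against NML is universally bounded exactly when $k\le2$; (iii) for large $n\times m$ binary matrices with $m=\Theta(n)$ and both row and column sums constrained, every prior loses $\Omega(n)$ nats outside a set of exponentially small NML probability, and this order is optimal; (iv) in the same model, every canonical Bayesian description length differs from the microcanonical NML one by $\Omega(n)$ nats on some matrix.

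## I. Introduction

The Minimum Description Length principle represents a statistical model by a single distribution. The NML distribution is the choice with the smallest worst-case regret [2]. A Bayesian mixture is often used in its place, on the expectation that a suitable prior gives almost the same description length.

Giuffrida *et al.* [1] tested this expectation on maximum-entropy models of dense $n\times m$ binary matrices. With the total sum constrained, the Jeffreys prior reproduces NML up to $o(1)$. With the $n$ row sums constrained, the two differ by order $n/\sqrt m$. They call a prior *NML-optimal* if it closes the gap, and ask whether one exists under local constraints. They also show, for both of their models, that a canonical mixture reproduces the microcanonical NML distribution exactly.

The closest earlier results concern a fixed family and a growing sample. Modified Jeffreys priors are asymptotically minimax for multinomial models [3]. Takeuchi and Barron [4] prove the same for exponential families, on compact sets of interior parameters and, in one dimension, on the whole parameter space. They also show that it fails for non-exponential families. At finite size, Barron, Roos and Watanabe [5] represent NML as a mixture with possibly negative weights. Grünwald and Harremoës [6] compare the finiteness of the NML and Jeffreys normalizations in one dimension. None of these results bounds the loss of the best prior uniformly over maximum-entropy models, or gives an extensive lower bound on it.

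Here we do both. With $k$ constraints, the best Bayesian regret can be $\lceil k/2\rceil$ times the NML regret and, up to $O(k)$, never more. For the bipartite configuration model, which constrains row and column sums, the unavoidable loss is extensive.

The upper bound combines Gumbel perturbations [7] with a classical idea on random polytopes: count vertices through the mass left outside the hull [8, 9], then pass to facets by the Upper Bound Theorem [10], as in [11]. The extensive lower bound follows the strategy of Kesten's pattern theorem [12].

Section II fixes the notation and Section III states the general upper bound. Section IV gives the lower bounds. The two longer proofs are in the Appendices.

## II. NML and Bayesian description lengths

Let $\mathcal G$ be a finite set and $\mathbf c:\mathcal G\to\mathbb R^k$ a vector of constraints. Write $\mathcal C$ for its set of values and $\Omega(\mathbf c)$ for the number of configurations with value $\mathbf c$. By "$k$ constraints" we mean that $k\ge1$ and that $\mathcal C$ affinely spans $\mathbb R^k$. The canonical model, and the law it induces on $\mathcal C$, are

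$$
P(\mathbf G;\theta)=\frac{e^{\theta\cdot\mathbf c(\mathbf G)}}{Z(\theta)},\qquad
Q(\mathbf c;\theta)=\frac{\Omega(\mathbf c)\,e^{\theta\cdot\mathbf c}}{Z(\theta)},\qquad\theta\in\mathbb R^k .
$$

The maximum likelihood $\mathcal L(\mathbf G)=\sup_\theta P(\mathbf G;\theta)$ depends only on $\mathbf c(\mathbf G)$. We set

$$
S=\sum_{\mathbf G}\mathcal L(\mathbf G),\qquad \mathrm{COMP}=\ln S,\qquad P^{\rm NML}=\mathcal L/S .
$$

A prior $w$ is any probability measure on the parameters, and it may depend on the size of the system. Its mixture is $P^w=\int P(\cdot\,;\theta)\,w(d\theta)$. The description lengths are $\mathrm{DL}^{\rm NML}=-\ln P^{\rm NML}$ and $\mathrm{DL}^w=-\ln P^w$.

The worst-case regret of $w$ is $\mathrm{REG}(w)=\max_{\mathbf G}\ln[\mathcal L(\mathbf G)/P^w(\mathbf G)]$. The loss of the best prior is

$$
\Pi\equiv\inf_w\max_{\mathbf G}\big[\mathrm{DL}^w(\mathbf G)-\mathrm{DL}^{\rm NML}(\mathbf G)\big]=\inf_w\mathrm{REG}(w)-\mathrm{COMP}\ \ge0 .
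$$

A prior that is NML-optimal uniformly over the data can exist only if $\Pi\to0$.

Giving equal weight to one near-maximizer of the likelihood for each $\mathbf c\in\mathcal C$ shows that

$$
\Pi\le\ln|\mathcal C|-\mathrm{COMP}. \tag{1}
$$

The right-hand side is the difference between the microcanonical and canonical complexities studied in [1].

## III. Description length under a modified Jeffreys prior

Let $X_0,\dots,X_k$ be independent with law $Q(\cdot\,;\theta)$, and define

$$
\rho(\theta)=\mathbb E\,\big|\det(X_1-X_0,\dots,X_k-X_0)\big| . \tag{2}
$$

The mean square of this determinant is $(k+1)!$ times the determinant of the Fisher information [13]. The Jeffreys density is therefore proportional to the root mean square volume of a random simplex. Equation (2) uses the mean volume instead.

**Result 1.** *For every canonical model with $k$ constraints on a finite set, and $h=\lceil k/2\rceil$,*

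$$
\int P(\mathbf G;\theta)\,\rho(\theta)\,d\theta\ \ge\ \mathcal L(\mathbf G)\quad\text{for all }\mathbf G, \tag{3}
$$

$$
\int\rho(\theta)\,d\theta\ \le\ 2(k+1)\binom{k+h}{h}S^{h}\ \le\ 8^kS^h . \tag{4}
$$

*Hence the prior $w\propto\rho$ satisfies*

$$
\mathrm{REG}(w)\le\lceil k/2\rceil\,\mathrm{COMP}+k\ln8 . \tag{5}
$$

The result needs no independence assumption and no asymptotics, and it covers data whose maximum-likelihood parameters are infinite. For $k\le2$ it gives $\Pi\le k\ln8$, whatever the constraints and the size of the system.

The proof, in Appendix A, lifts $\mathcal C$ to random heights in $\mathbb R^{k+1}$ and takes the upper convex hull. The NML sum $S$ controls the number of vertices of this hull, while $\int\rho$ counts its facets. In dimension at most three, the number of facets is at most linear in the number of vertices. From dimension four on it can be much larger. We show next that the resulting exponent $h$ is necessary for every prior.

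## IV. Applications to maximum-entropy models

### A. Enforcing $k$ global constraints

**Result 2.** *Fix $k\ge3$ and $\delta\in(0,1)$, and let $h=\lceil k/2\rceil$. For all large $m$ there is a model with $k$ (not necessarily linear) constraints, on binary matrices with $m$ columns and at most $h+2$ rows, such that $\mathrm{COMP}=\frac12\ln m+O(1)$ and every prior satisfies*

$$
\mathrm{DL}^w(\mathbf G)-\mathrm{DL}^{\rm NML}(\mathbf G)\ge(h-1)\,\mathrm{COMP}-O(1) \tag{6}
$$

*on a set of NML probability at least $1-\delta$. The $O(1)$ terms are bounded in terms of $k$ and $\delta$ only.*

Together with (5), this gives $\inf_w\mathrm{REG}(w)=\lceil k/2\rceil\,\mathrm{COMP}+O(1)$ for these models.

We first construct the model for $k=2h-1$. Number the rows $0,1,\dots,h$. Row $0$ acts as a switch that assigns each row $i\ge1$ to a group $z_i\in\{1,\dots,h\}$. For a constant $K$ to be chosen, put

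$$
M=\big\lfloor(1-Km^{-(h-1)/2})\,2^m/h\big\rfloor,\qquad M_0=2^m-hM,\qquad \varepsilon=M_0/2^m\sim Km^{-(h-1)/2}.
$$

Divide the $2^m$ patterns of row $0$ into $h$ classes of size $M$ and one of size $M_0$. The $a$-th class of size $M$ assigns every row to group $a$, and we call this the pure phase $a$. The remaining class sets $z_i=i$, and we call this the mixed phase.

The constraints are the number of rows and the number of ones in each group. The group sizes add up to $h$, so we drop one of them. This leaves $2h-1$ constraints, and the pure phases already span $\mathbb R^{2h-1}$ affinely.

Let $r_i$ be the sum of row $i$. After a change of parameters,

$$
P(\mathbf G;\theta)=\frac{\prod_{i=1}^hu_{z_i}}{M\sum_au_a^h+M_0\prod_au_a}\ \prod_{i=1}^hp_{z_i}^{r_i}(1-p_{z_i})^{m-r_i},
$$

where the $p_a\in(0,1)$ and the ratios of the $u_a>0$ vary freely. Each pure phase can have probability arbitrarily close to $1$. Since $\sum_au_a^h\ge h\prod_au_a$, with equality for equal $u_a$, the largest possible probability of the mixed phase is exactly $\varepsilon$. Thus

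$$
P^w(\text{mixed})\le\varepsilon\qquad\text{for every prior}. \tag{7}
$$

Let $S_m\sim\sqrt{\pi m/2}$ be the NML sum of $m$ Bernoulli trials [1, 3]. Maximizing separately over $u$ and $p$ gives

$$
S=h\,S_{hm}+\varepsilon S_m^h,\qquad P^{\rm NML}(\text{mixed})=\varepsilon S_m^h/S .
$$

Both terms of $S$ have order $\sqrt m$, so $\mathrm{COMP}=\frac12\ln m+O(1)$. Choose $K$ so that $P^{\rm NML}(\text{mixed})\ge1-\delta/2$ for large $m$.

By (7), the mixed matrices with $P^w>(2\varepsilon/\delta)P^{\rm NML}$ have NML probability at most $\delta/2$. On all other mixed matrices the loss is at least $\ln(\delta/2\varepsilon)=\frac{h-1}2\ln m-O(1)$. This proves (6).

For $k=2h$, append a row and constrain its first entry. This doubles $S$ and leaves the canonical and NML probabilities of the mixed phase unchanged, so the same argument applies.

### B. Enforcing row and column constraints

We now constrain all row and column sums of an $n\times m$ binary matrix. The canonical model is the bipartite configuration model, known in statistics as the Rasch model.

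**Result 3.** *Fix $\kappa\ge1$. There are constants $a,C>0$ such that, for all large $n$ and $n/\kappa\le m\le\kappa n$, some set $\mathcal A$ of matrices satisfies*

$$
P^{\rm NML}(\mathcal A)\ge1-e^{-an},\qquad\sup_\theta P(\mathcal A;\theta)\le e^{-2an}. \tag{8}
$$

*For every prior, $\mathrm{DL}^w-\mathrm{DL}^{\rm NML}\ge an$ outside a set of NML probability at most $2e^{-an}$. Moreover,*

$$
an\le\Pi\le Cn .
$$

The proof finds a block of fixed size on which NML is not a mixture. It then shows that an NML-typical matrix contains linearly many conditionally independent copies of that block.

*Layerings.* Regard rows and columns as nodes. Draw an arc $i\to j$ if $g_{ij}=1$ and an arc $j\to i$ otherwise. The constraints are equivalent to the out-degrees $d(v)$. Under the canonical model the arcs are independent, and $u\to v$ has probability $\varphi(\theta_u-\theta_v)$, where $\varphi(t)=1/(1+e^{-t})$.

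A *layering* is an ordered partition $V_1,\dots,V_q$ of the nodes in which every arc between different parts points to the later part. For any layering,

$$
\mathcal L(\mathbf G)=\prod_s\mathcal L(\mathbf G[V_s]), \tag{9}
$$

where $\mathbf G[V_s]$ is the induced submatrix, and a part without arcs contributes $1$. Dropping the factors of the arcs between parts gives "$\le$". Shifting the parameters of different parts far apart gives "$\ge$".

*The upper bound.* We count nested matrices, also called lonesum matrices [14]. By symmetry, suppose $m\le n$. Order the columns, and map the rows onto $\{1,\dots,m\}$. There are at least $m!\cdot m!\,m^{n-m}$ such choices. Give a row with value $s$ ones in exactly the first $s$ columns.

These matrices are distinct. Each has a layering into single nodes, so $\mathcal L=1$. Hence $S\ge e^{-2m}m^{n+m}$, and

$$
|\mathcal C|\le(m+1)^n(n+1)^m\le e^{Cn}S . \tag{10}
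$$

With (1), this gives $\Pi\le Cn$.

*A block on which NML is not a mixture.* Consider $n_*\times2$ matrices, where $n_*=\nu+2$ and $\nu=10^4$. Write the canonical probabilities as $Z^{-1}y^{s_1}z^{s_2}\prod_ix_i^{r_i}$, with row sums $r_i$ and column sums $s_1,s_2$.

Put $p=\sqrt y/(\sqrt y+\sqrt z)$. Optimizing over $x_i$ gives likelihood $p^2$ to a row $(1,0)$, likelihood $(1-p)^2$ to a row $(0,1)$, and likelihood $1$ to a constant row. This squaring is familiar from the two-item Rasch model [15]. A matrix with $t$ rows $(1,0)$ and $u$ rows $(0,1)$ therefore has

$$
\mathcal L=F(t,u)\equiv\left[\frac{t^tu^u}{(t+u)^{t+u}}\right]^2 .
$$

We apply a second-moment test of the kind used for finite exchangeability [16]. For real $\lambda$,

$$
\frac{x_1x_2yz}{Z}\left[\frac{y+z}{\nu}\sum_{i>2}x_i-\lambda\right]^2\ge0 . \tag{11}
$$

Every monomial in the expansion of (11) is the canonical probability of a matrix:

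- The prefactor corresponds to rows $1,2$ equal to $(1,0),(0,1)$, with all other rows zero.
- A factor $x_iy$ or $x_iz$ turns the zero row $i$ into $(1,0)$ or $(0,1)$.
- For the factors $x_i^2y^2$, $x_i^2yz$ and $x_i^2z^2$, row $i$ is $(1,1)$. Rows $1,2$ are then both $(1,0)$, unchanged, or both $(0,1)$, respectively.

So the left-hand side of (11) equals $\sum_{\mathbf G}f_\lambda(\mathbf G)P(\mathbf G;\theta)$ for a function $f_\lambda$ that does not depend on $\theta$.

Now replace $P$ by $\mathcal L$. The monomials of the third kind have total coefficient $4/\nu$, and $\mathcal L\le1$. Therefore

$$
\sum_{\mathbf G}f_\lambda\mathcal L\le2F(3,1)+2F(2,2)+\frac4\nu-4\lambda F(2,1)+\lambda^2F(1,1). \tag{12}
$$

For $\lambda=7/10$ the right-hand side is

$$
\frac{985}{32768}+\frac4{10^4}-\frac{224}{3645}+\frac{49}{1600}<-3\cdot10^{-4}.
$$

Rescaling $-f_\lambda$, we obtain a function $f$ on $n_*\times2$ matrices and a constant $\gamma>0$ such that

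$$
|f|\le1,\qquad\mathbb E_\theta f\le0\ \text{ for all }\theta,\qquad\mathbb E_{\rm NML}f=2\gamma . \tag{13}
$$

*Independent copies.* Return to $n\times m$ matrices. A *marker* is a strongly connected component with at least three columns. A marker also contains a row, so it shares an arc with every outside node.

List the strong components in a topological order. Grouping those between successive markers gives a layering

$$
\Gamma_0,\ M_1,\ \Gamma_1,\ \dots,\ M_q,\ \Gamma_q ,
$$

where the $M_s$ are the markers and the $\Gamma_s$ may be empty. This layering does not depend on the order chosen, because each marker shares an arc with every outside node. A *slot* is a set $\Gamma_s$, with $0<s<q$, that has exactly $n_*$ rows and two columns. Let $N(\mathbf G)$ be the number of slots. Appendix B proves that, for some $b>0$ and all large $n$,

$$
P^{\rm NML}(N<bn)\le e^{-bn}. \tag{14}
$$

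Reorienting arcs inside a slot preserves the layering. It cannot create a marker, since a slot has only two columns. So it preserves the set of slots.

Condition on this set and on all arcs not inside a slot. Under NML, by (9), the slots are independent and each has the $n_*\times2$ NML law. Under $P(\cdot\,;\theta)$ they are independent and each has a canonical law. Define

$$
\mathcal A=\Big\{N\ge bn,\ \ \sum_{\text{slots }\Gamma}f(\mathbf G[\Gamma])\ge\gamma N\Big\}.
$$

Hoeffding's inequality and (13) give $P(\mathcal A;\theta)\le e^{-\gamma^2bn/2}$. With (14), they also give $P^{\rm NML}(\mathcal A^c)\le e^{-bn}+e^{-\gamma^2bn/2}$. This proves (8) for small $a$.

Finally, the matrices of $\mathcal A$ with $P^w>e^{-an}P^{\rm NML}$ have NML probability at most $e^{an}P^w(\mathcal A)\le e^{-an}$. This gives the remaining claims of Result 3.

### C. Comparison with the microcanonical model

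The microcanonical NML distribution is $1/(\Omega(\mathbf c(\mathbf G))\,|\mathcal C|)$. For the total sum, or for the row sums alone, it is exactly a canonical mixture [1]. Once column sums are added, this identity fails by an extensive amount.

**Result 4.** *In the setting of Result 3 there is $a'>0$ such that, for all large $n$, every prior on the canonical model satisfies $\max_{\mathbf G}|\mathrm{DL}^w(\mathbf G)-\mathrm{DL}^{\rm NML}_{\rm mic}(\mathbf G)|\ge a'n$.*

On $n_*\times2$ matrices, $1/\Omega=t!\,u!/(t+u)!$. Use this in place of $F$ in (12), with $\lambda=4/3$. The right-hand side becomes $4/\nu-1/18<0$. Hence (13) holds for the microcanonical NML distribution, with a new $f$ and $\gamma$.

Fix an ordered partition of the nodes in which $q=\Theta(n)$ parts have $n_*$ rows and two columns. Condition on its being a layering. The number of arcs leaving a set of nodes is determined by the margins, so $\Omega$ factorizes over the parts. The parts are therefore independent under the microcanonical NML distribution, as they are under every canonical one.

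Consider the event that $f$ averages at least $\gamma$ over these $q$ parts. By Hoeffding's inequality, its conditional probability is at least $1/2$ under the microcanonical NML distribution and at most $e^{-\gamma^2q/2}$ under any mixture. If the two description lengths differ by at most $T$ everywhere, conditional probabilities differ by a factor of at most $e^{2T}$. Thus $2T\ge\gamma^2q/2-\ln2$, which proves Result 4.

## V. Conclusion

With one or two constraints, a single explicit prior stays within six bits of NML in every canonical model on a finite set. With three or more constraints no such bound exists, and the exact worst-case ratio of regrets is $\lceil k/2\rceil$. With row and column constraints and $m=\Theta(n)$, the NML distribution is exponentially singular to every mixture. No modification of the Jeffreys prior then reproduces NML, even to $o(n)$, on the matrices that NML regards as typical.

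Result 3 has three limitations. It uses both families of constraints, and makes no claim about the row-only model of [1]. Its constant $a$ is very small and has not been optimized. Finally, the matrices in $\mathcal A$ have nontrivial layerings, so their maximum-likelihood parameters are infinite. A prior could still match NML on the matrices whose fitted parameters remain bounded.

## Appendix A: Proof of Result 1

### 1. A random triangulation

Let $\eta$ be a Poisson process on $\mathcal C\times\mathbb R$ with intensity $\mu(\{\mathbf c\}\times dy)=\Omega(\mathbf c)e^{-y}dy$. Let $Y_{\mathbf c}$ be its greatest height above $\mathbf c$. These heights are independent, with $\Pr(Y_{\mathbf c}<y)=\exp(-\Omega(\mathbf c)e^{-y})$.

Let $H$ be the least concave function on $\operatorname{conv}\mathcal C$ with $H(\mathbf c)\ge Y_{\mathbf c}$ for all $\mathbf c$. Almost surely no non-vertical hyperplane contains $k+2$ of the points $(\mathbf c,Y_{\mathbf c})$. The maximal domains on which $H$ is affine are then $k$-simplices, which we call *cells*.

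On a cell $F$ write $H(x)=t_F-\theta_F\cdot x$. The $\mu$-mass above this hyperplane is

$$
\tau_F=Z(\theta_F)e^{-t_F}.
$$

Fix a $k$-simplex $F$ with vertices $\mathbf c_0,\dots,\mathbf c_k\in\mathcal C$. Change variables from their heights to $(t,\theta)$ through $Y_{\mathbf c_i}=t-\theta\cdot\mathbf c_i$. The Jacobian is $J_F=|\det(\mathbf c_1-\mathbf c_0,\dots,\mathbf c_k-\mathbf c_0)|$. The simplex is a cell when all other heights lie below the hyperplane. With $\tau=Z(\theta)e^{-t}$, the joint density of this event and $(t,\theta)$ is

$$
J_F\,e^{-\tau}\prod_{i=0}^k\Omega(\mathbf c_i)e^{\theta\cdot\mathbf c_i-t}.
$$

Passing from $t$ to $\tau$,

$$
\Pr(F\text{ is a cell},\ \tau_F\in d\tau,\ \theta_F\in d\theta)=\tau^ke^{-\tau}d\tau\ J_F\prod_{i=0}^kQ(\mathbf c_i;\theta)\,d\theta . \tag{A1}
$$

Given that $F$ is a cell, $\tau_F$ therefore has the Gamma law of shape $k+1$.

Each simplex corresponds to $(k+1)!$ ordered tuples in (2), and $\int_0^\infty\tau^{k+1}e^{-\tau}d\tau=(k+1)!$. Summing (A1) over simplices gives, for every $g\ge0$,

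$$
\mathbb E\sum_{\text{cells }F}\tau_F\,g(\theta_F)=\int g\rho\,d\theta,\qquad\int\rho\,d\theta=(k+1)\,\mathbb E[\#\text{cells}]. \tag{A2}
$$

### 2. Proving inequality (3)

Let $\mathbf c=\mathbf c(\mathbf G)$. Any cell $F$ containing $\mathbf c$ satisfies

$$
\tau_FP(\mathbf G;\theta_F)=e^{\theta_F\cdot\mathbf c-t_F}=e^{-H(\mathbf c)}. \tag{A3}
$$

By (A2), the left-hand side of (3) is at least $\mathbb E\,e^{-H(\mathbf c)}$.

Fix $\theta$ and let $T=\max_{\mathbf c'}(Y_{\mathbf c'}+\theta\cdot\mathbf c')$. Then $H(\mathbf c)\le T-\theta\cdot\mathbf c$. Since $\Pr(T<t)=\exp(-Z(\theta)e^{-t})$, the variable $e^{-T}$ is exponential with mean $1/Z(\theta)$. Hence $\mathbb E\,e^{-H(\mathbf c)}\ge P(\mathbf G;\theta)$. Taking the supremum over $\theta$ proves (3).

### 3. Proving inequality (4)

For each $\mathbf c\in\mathcal C$ choose a deterministic point $x_{\mathbf c}\in\operatorname{conv}\mathcal C$ that lies on no hyperplane spanned by points of $\mathcal C$. Take it so close to $\mathbf c$ that every simplex with vertices in $\mathcal C$ containing $x_{\mathbf c}$ also contains $\mathbf c$.

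Exactly one cell $F(\mathbf c)$ contains $x_{\mathbf c}$. For a fixed simplex $F\ni x_{\mathbf c}$, the event $F(\mathbf c)=F$ is just the event that $F$ is a cell. So $\tau_{F(\mathbf c)}$ has the Gamma law of shape $k+1$.

By (A3), the $\mu$-mass above the graph of $H$ is

$$
W=\sum_{\mathbf c}\Omega(\mathbf c)e^{-H(\mathbf c)}\le\sum_{\mathbf c}\Omega(\mathbf c)\mathcal L(\mathbf c)\,\tau_{F(\mathbf c)} .
$$

The coefficients on the right add up to $S$. Jensen's inequality gives

$$
\mathbb E\,W^h\le S^h\,\frac{(k+h)!}{k!}. \tag{A4}
$$

Let $V$ be the number of vertices of the graph of $H$. We use the multivariate Mecke formula [17, Theorem 4.4]: for $g\ge0$,

$$
\mathbb E\sum_{\text{distinct }z_1,\dots,z_h\in\eta}g(z_1,\dots,z_h;\eta)=\int\mathbb E\,g\big(z_1,\dots,z_h;\eta\cup\{z_1,\dots,z_h\}\big)\,d\mu^h .
$$

Take $g$ to be the indicator that all the $z_i$ are vertices. An added point can be a vertex only if it lies on or above the original graph of $H$. Thus $h!\,\mathbb E\binom Vh\le\mathbb E\,W^h$, and (A4) yields

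$$
\mathbb E\binom Vh\le\binom{k+h}{h}S^h . \tag{A5}
$$

The Upper Bound Theorem [10] implies that a $d$-polytope with $V$ vertices has at most $2\binom V{\lfloor d/2\rfloor}$ facets. Either there is a single cell, or the cells lift to distinct facets of a $(k+1)$-polytope with $V$ vertices. In both cases there are at most $2\binom Vh$ cells.

Combining this with (A2) and (A5) proves the first inequality in (4). The second follows from $k+1\le2^k$ and $\binom{k+h}h\le2^{2k-1}$.

## Appendix B: Typical matrices have many slots

We prove (14) by showing that a slot can be created at linearly many places, each at bounded cost. Below, $n$ is large. The letters $C$ and $b$ denote positive constants that depend only on $\kappa$ and may change from line to line.

### 1. Typical margins

For each value of the margins, fix a finite $\theta$ such that the matrices with those margins satisfy

$$
P(\mathbf G;\theta)\ge\tfrac12\mathcal L(\mathbf G),\qquad\sum_v\big|\mathbb E_\theta\,d(v)-d_{\mathbf G}(v)\big|\le1 . \tag{B1}
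$$

A maximizer of $\ln P(\mathbf G;\theta)-\epsilon\sum_v\sqrt{1+\theta_v^2}$ works for small $\epsilon$. Its likelihood tends to $\mathcal L$ as $\epsilon\to0$, and stationarity bounds each term of the sum in (B1) by $\epsilon$.

Let $\sigma_i^2$ be the variance of $r_i$ under this $\theta$. Call row $i$ *calm* if $\sigma_i^2\le K$. Call $\mathbf G$ *spread* if its calm rows have at least $\delta n$ distinct sums. We claim that a large integer $K$ and a small $\delta>0$ give

$$
P^{\rm NML}(\text{not spread})\le e^{-n}. \tag{B2}
$$

The NML mass of the margins $\mathbf c$ is at most $\min\{1,2Q(\mathbf c;\theta)\}/S$. Under $\theta$ the rows are independent. By Fourier inversion, each value of $r_i$ has probability at most $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma_i^2(1-\cos t)}dt\le1/\sigma_i$. By (10), the margins with fewer than $n/2$ calm rows thus have total mass at most $2e^{Cn}K^{-n/4}$.

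In any other margins that are not spread, at least $n/2$ rows have their sums in a set of fewer than $\delta n$ values. For $\delta\le1/\kappa$, such vectors form a fraction at most $2^{m+1}2^n(\kappa\delta)^{n/2}$ of the $(m+1)^n(n+1)^m$ candidates. By (10), their mass is at most $e^{Cn}$ times this fraction. This proves (B2).

### 2. Good levels

Fix a spread $\mathbf G$ and its $\theta$. For a level $x\in\mathbb R$, put

$$
A_x=\{v:\theta_v\ge x\},\qquad B_x=\{v:\theta_v<x\}.
$$

Let $\beta_{\rm row}(x)$ and $\beta_{\rm col}(x)$ count the rows and columns in $B_x$. Define $\Delta_v(x)=d_{\mathbf G}(v)-\beta_{\rm col}(x)$ for a row $v$, and $\Delta_v(x)=d_{\mathbf G}(v)-\beta_{\rm row}(x)$ for a column $v$. An arc from $B_x$ to $A_x$ is *upward across $x$*.

Select $bn$ calm rows whose sums differ pairwise by at least $4K+3$, and use their parameters as levels. These levels have two properties.

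First, $\beta_{\rm col}$ and $\beta_{\rm row}$ are both strictly increasing along them. For a calm row $i$, (B1) and $\min(p,1-p)\le2p(1-p)$ give $|r_i-\beta_{\rm col}(\theta_i)|\le2K+1$. So the values of $\beta_{\rm col}$ are distinct. The values of $\beta_{\rm row}$ are distinct because each level is the parameter of a row.

Second, the levels are more than $1$ apart. Since $\varphi'(t+s)\le e^{|s|}\varphi'(t)$, the function $x\mapsto\sum_{\text{columns }j}\varphi(x-\theta_j)$ has derivative at most $eK$ within distance $1$ of a calm $\theta_i$. By (B1), a row with parameter in that range has sum within $eK+1$ of $r_i$.

Call a selected level *good* if, for a constant $L$,

$$
\#\{v:|\theta_v-x|\le t\}\le L(1+t)\quad\text{for all }t\ge0, \tag{B3}
$$

$$
\sum_v(1+|\Delta_v(x)|)^{-2}\le L . \tag{B4}
$$

A level violating (B3) is the center of an interval of radius $r\ge1$ containing the parameters of more than $Lr$ nodes. By the Vitali covering lemma, some disjoint subfamily of these intervals covers all such levels after tripling. Its radii add up to at most $(n+m)/L$, and a tripled interval contains at most $7r$ levels. So at most $7(n+m)/L$ levels violate (B3).

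For each $v$, the integers $\Delta_v(x)$ are distinct as $x$ varies over the levels. The left-hand sides of (B4) therefore add up to at most $3(n+m)$, and at most $3(n+m)/L$ levels violate (B4).

A large $L$ thus leaves $bn$ good levels. At each of them,

$$
\#\{\text{upward arcs across }x\}\le C,\qquad|\Delta_v(x)|\le C(1+|\theta_v-x|)\ \text{ for all }v. \tag{B5}
$$

To see the first bound, note that the number of upward arcs equals $\sum_{v\in B_x}d(v)-\beta_{\rm row}\beta_{\rm col}$. By (B1) it is within $1$ of its canonical mean. That mean is at most $(\sum_ve^{-|\theta_v-x|})^2\le4L^2$, by (B3). For the second bound, (B1), (B3) and $\varphi(t)\le e^t$ give

$$
|\Delta_v(x)|\le1+\sum_u\min\{1,e^{|\theta_v-x|-|\theta_u-x|}\}\le1+L(2+|\theta_v-x|).
$$

### 3. Creating a slot

List the good levels as $x_1<x_2<\cdots$ and consider the pairs $(x,x')=(x_s,x_{s+n_*+6})$. The set $U=A_x\cap B_{x'}$ contains at least $n_*+6$ rows and at least as many columns. Each node lies in at most $n_*+6$ of these sets, so $bn$ of the pairs have $|U|\le C$. Keep only those pairs.

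For each of them, construct $\mathbf G'$ in two steps.

1. Reverse all upward arcs across $x$ or $x'$. Then $A_{x'},U,B_x$ is a layering.
2. By a fixed rule, reorient the arcs inside $U$ so that $U$ has a layering $U_0,M,\Gamma,M'$. Here $M$ and $M'$ are strongly connected with three rows and three columns each, and $\Gamma$ has $n_*$ rows and two columns.

Now $\Gamma$ is a slot of $\mathbf G'$, and $B_x$ is the set of nodes after $M'$. Let $R$ be the set of arcs on which $\mathbf G$ and $\mathbf G'$ differ, and let $X$ be the set of their endpoints. By (B5), both have size at most $C$. The triple $(\mathbf G',\Gamma,R)$ determines $\mathbf G$ and $B_x$, and hence the pair $(x,x')$.

Define $\Delta'_v$ like $\Delta_v(x)$, with $d_{\mathbf G'}$ in place of $d_{\mathbf G}$. It depends only on $(\mathbf G',\Gamma)$, and it differs from both $\Delta_v(x)$ and $\Delta_v(x')$ by at most $C$. Put $D=\sum_{v\in X}|\Delta'_v|$. We claim that, for a constant $s_0\in(0,1]$,

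$$
\sum_v(1+|\Delta'_v|)^{-2}\le C, \tag{B6}
$$

$$
\mathcal L(\mathbf G)\le Ce^{-2s_0D}\mathcal L(\mathbf G'), \tag{B7}
$$

$$
N(\mathbf G')\le N(\mathbf G)+D+C . \tag{B8}
$$

Inequality (B6) follows from (B4).

For (B7), let $\ell$ be the sum of $|\theta_u-\theta_v|$ over the arcs reversed in step 1. Each of these arcs has probability at most $e^{-|\theta_u-\theta_v|}$. By (B1) and (9),

$$
\mathcal L(\mathbf G)\le2e^{-\ell}\,\mathcal L(\mathbf G[A_{x'}])\,\mathcal L(\mathbf G[B_x])=\frac{2e^{-\ell}\mathcal L(\mathbf G')}{\mathcal L(\mathbf G'[U])}\le Ce^{-\ell}\mathcal L(\mathbf G'),
$$

since $\mathcal L(\mathbf G'[U])\ge2^{-|U|^2}$. A node $v\in U$ has $|\Delta'_v|\le|U|$. Any other node of $X$ has parameter within $\ell$ of $x$ or $x'$, so (B5) gives $|\Delta'_v|\le C(1+\ell)$. Hence $D\le C(1+\ell)$, which proves (B7).

For (B8), consider a slot of $\mathbf G'$ together with its two markers. If $X$ lies entirely before these three layers, or entirely after them, the slot is also a slot of $\mathbf G$. Set aside $\Gamma$, and the at most $2|X|$ slots whose three layers meet $X$. Every other new slot has nodes of $X$ on both sides, so it lies between $\Gamma$ and some $v\in X$.

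Since $A_x,B_x$ is a layering of $\mathbf G'$, the number $|\Delta'_v|$ counts the arcs from $v$ into $A_x$ when $v\in A_x$. It counts the arcs from $B_x$ into $v$ when $v\in B_x$. Each slot between $\Gamma$ and $v$ contains both rows and columns, and so supplies at least one such arc. There are therefore at most $D$ of these slots, which proves (B8).

### 4. Summation

For $0\le s\le s_0$, inequalities (B7) and (B8) give

$$
\mathcal L(\mathbf G)e^{-sN(\mathbf G)}\le C\,\mathcal L(\mathbf G')e^{-sN(\mathbf G')}\prod_{v\in X}e^{-s_0|\Delta'_v|}. \tag{B9}
$$

Fix a pair $(\mathbf G',\Gamma)$ that arises from the construction. By (B6), $\sum_ve^{-s_0|\Delta'_v|}\le C$. The set $X$ has bounded size, and it determines $R$ up to a bounded number of choices. So the product in (B9), summed over all possible $R$, is at most $C$.

Now sum (B9) over all spread $\mathbf G$ and their $bn$ pairs of levels. Each triple $(\mathbf G',\Gamma,R)$ occurs at most once, and each $\mathbf G'$ offers $N(\mathbf G')$ choices of $\Gamma$. Dividing by $S$,

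$$
bn\ \mathbb E_{\rm NML}\big[e^{-sN}\mathbf 1_{\rm spread}\big]\le C\ \mathbb E_{\rm NML}\big[Ne^{-sN}\big].
$$

Let $\psi(s)=\mathbb E_{\rm NML}\,e^{-sN}$. With (B2), the last inequality gives $-\psi'(s)\ge b_1n\,(\psi(s)-e^{-n})$ on $[0,s_0]$, for a constant $b_1>0$. Integrating,

$$
\psi(s_0)\le e^{-b_1s_0n}+e^{-n}.
$$

Markov's inequality gives $P^{\rm NML}(N<bn)\le e^{s_0bn}\psi(s_0)$. For small $b$ and large $n$ this is at most $e^{-bn}$, which proves (14).
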